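# Maximizing Approximately $k$-Submodular Functions with Few Accurate Marginal Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ approximate a monotone $k$-submodular function $f$ on $n$ elements within a factor $1\pm\varepsilon$, with adversarial errors. Under size constraints, no constant approximation is possible in general from polynomially many queries to $F$, while full access to $f$ makes the problem easy. We determine, up to a logarithmic factor, how many marginal gains of $f$ bridge this gap. For every fixed $\eta>0$, we give a randomized algorithm that makes polynomially many queries to $F$ and reads $O((1+\varepsilon nk)\log(nk))$ marginal gains of $f$. Its expected ratio with respect to $f$ is $1-1/e-\eta$ for $k=1$, $1/2-\eta$ under a total size constraint, and $1/3-\eta$ under individual or group size constraints. Conversely, consider a total size constraint or equal individual sizes, with total budget $B\le n$ and $B=o(nk)$. If $\min\{\varepsilon B,\varepsilon^2nk\}=\omega(\log(nk))$, then every constant ratio requires $\Omega(\varepsilon nk)$ marginal gains or superpolynomially many queries to $F$.

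## 1 Introduction

A $k$-submodular function assigns a utility to $k$ disjoint subsets of a ground set and has diminishing returns in each of them. Under size constraints, greedy algorithms maximize a monotone function $f$ of this kind within $1-1/e$ when $k=1$ [12]. For general $k$ they achieve $1/2$ under a *total size* (TS) constraint and $1/3$ under *individual size* (IS) constraints [14].

Zheng, Chan, Loukides and Li [18] asked what remains of these guarantees when the objective is only close to $f$. They call $F$ *$\varepsilon$-approximately $k$-submodular* ($\varepsilon$-AS) if its values are within a factor $1\pm\varepsilon$ of those of $f$. They use the term *$\varepsilon$-approximately diminishing returns* ($\varepsilon$-ADR) if the same holds for marginal gains. The second property implies the first, but not conversely.

For an $\varepsilon$-AS function and total budget $B$, they analyze two extremes. Greedy on $F$ has a guarantee that decays like $1/(1+\varepsilon B)$. Greedy on $f$, when $f$ is known, loses only the factor $\frac{1-\varepsilon}{1+\varepsilon}$. A better algorithm cannot remove this gap: already for $k=1$ and $\varepsilon=n^{-1/2+\Omega(1)}$, polynomially many queries to $F$ give no constant ratio [9].

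We study the range between the extremes. The algorithm has oracle access to $F$ and may also ask for a limited number of marginal gains of $f$. We call such a request an *audit*.

> **Q1.** *How many audits are needed to recover the guarantees of the greedy algorithms on $f$?*
>
> **Q2.** *What ratio is achievable with fewer audits?*

| | $F$ only [9, 18] | $f$ known [18] | This paper |
|---|---|---|---|
| Audits | none | $O(nkB)$ | $O((1+\varepsilon nk)\log(nk))$ |
| $k=1$ | $\Omega(1/(1+\varepsilon B))$ | $\theta(1-1/e)$ | $\theta(1-1/e-\eta)$ |
| $k\ge2$, TS | $\Omega(1/(1+\varepsilon B))$ | $\theta/2$ | $\theta(1/2-\eta)$ |
| $k\ge2$, IS | $\Omega(1/(1+\varepsilon B))$ | $\theta/3$ | $\theta(1/3-\eta)$ |

*Table 1: Ratios for maximizing an $\varepsilon$-AS function $F$, where $\varepsilon\le 1/2$, $\theta=\frac{1-\varepsilon}{1+\varepsilon}$, and $\eta>0$ is fixed. The last column holds in expectation.*

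**Applications.** The model fits tasks in which a rough estimate is cheap and an accurate one is costly. In sensor placement, $F$ may come from a simulator, and an audit from a trial installation of one more sensor. In influence maximization, $F$ may be a learned predictor, and an audit a long simulation. The errors of such estimates are systematic, so averaging does not remove them.

**Our Contributions.** Write $N=nk$. For Q1, we show that $O((1+\varepsilon N)\log N)$ audits recover all three greedy ratios up to any fixed $\eta$ (Corollary 5.1 and Table 1). For example, at $\varepsilon=N^{-0.4}$, $O(N^{0.6}\log N)$ audits suffice, so almost no element–label pair is ever audited.

The audits may themselves be inaccurate. If they come from an $\varepsilon'$-ADR approximation of the same $f$, the ratios with respect to $f$ become, up to $\eta$,
$$1-e^{-(1-\varepsilon')/(1+\varepsilon')},\qquad \frac{1-\varepsilon'}{2},\qquad \frac{1-\varepsilon'}{3+\varepsilon'}.$$
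These are the expressions obtained in [18] with unrestricted access to an ADR function.

Under the conditions stated in the abstract, $\Omega(\varepsilon N)$ audits are necessary (Corollary 6.1). If in addition $B\le\varepsilon N$ and $\varepsilon'$ is fixed, this bound persists up to a factor $\log^2N$ when the algorithm may evaluate an $\varepsilon'$-ADR function at arbitrary points.

For Q2, suppose $\varepsilon$ is below a small constant and $m$ exceeds a large constant times $\log N$. Then $m$ exact audits give ratio $\Omega(\min\{1,m/(\varepsilon N\log N)\})$ (Theorem 5.1). In the range of $m$ given in Section 6, no algorithm with polynomially many queries to $F$ exceeds $O(m/(\varepsilon N))$.

The main tool is a partial converse to the implication from ADR to AS (Theorem 4.1). When an audit shows that $F$ underestimates a marginal gain, we add that pair to a temporary solution. This lowers $F$ relative to $f$, and the total decrease is limited because $F$ is $\varepsilon$-AS. After few audits, little underestimation remains, even on pairs that were never audited. A smoothing step controls overestimation.

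**Organization.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 proves the calibration theorem, and Section 5 derives the maximization algorithm. Section 6 gives the lower bounds and Section 7 concludes. Deferred proofs are in the appendices.

## 2 Related Work

Horel and Singer [9] analyzed adversarial multiplicative errors for $k=1$, and our hard instance adapts one of theirs. Zheng et al. [18] introduced the model for general $k$, including group size constraints. Random errors are easier: smoothing over random sets averages them out [4, 8]. We borrow such smoothing, but use it only to obtain an identity in one direction.

Without errors, the ratio $1/2$ is asymptotically optimal as $k$ grows [10, 6]. Randomized greedy algorithms need only a nearly linear number of evaluations of $f$ [14]. Peng and Rubinstein [15] proved a nearly linear lower bound for $k=1$. Our algorithm goes below that bound by using $F$.

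Pairs of weak and strong oracles have been studied for clustering [3], matroid optimization [7] and top-$k$ selection [13]. We know of no earlier bounds of this kind for submodular maximization with adversarial errors.

Our calibration step resembles conditioning in correlation rounding [16], where a bounded potential limits how long a defect can persist. The outer algorithm combines known ingredients: entropic online optimization [11], residual random greedy [5], and the exchange argument of [14]. The lower bound for ADR functions uses an idea from adaptive sensing [1].

## 3 Preliminaries

Let $|V|=n$ and $N=nk\ge2$. A *pair* is $u=(e,i)\in V\times[k]$, with *element* $e$ and *label* $i$. We view $\mathbf x\in(k+1)^V$ as a set of pairs with distinct elements. Its set of elements is $\mathrm{supp}(\mathbf x)$, and $\preceq$ denotes inclusion.

Let $\mathbf x\oplus\mathbf y$ agree with $\mathbf x$ on $\mathrm{supp}(\mathbf x)$ and with $\mathbf y$ elsewhere. This operation is associative. Put
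$$\Delta_uf(\mathbf x)=f(\mathbf x\oplus u)-f(\mathbf x),\qquad f(\mathbf y\mid\mathbf x)=f(\mathbf x\oplus\mathbf y)-f(\mathbf x).$$
In particular, $\Delta_uf(\mathbf x)=0$ if the element of $u$ is already used.

Throughout, $f$ is monotone $k$-submodular with $f(\mathbf 0)=0$. By [17], this means that
$$\Delta_uf(\mathbf x)\ge\Delta_uf(\mathbf y)\ge0\qquad\text{for all }u\text{ and all }\mathbf x\preceq\mathbf y.$$
The algorithm is given $\varepsilon\in(0,1)$ and a value oracle for a fixed function $F$ with $(1-\varepsilon)f\le F\le(1+\varepsilon)f$.

**Definition 3.1.** An *auditor of accuracy* $\alpha\in(0,1]$ is a function $a$ with
$$\alpha\,\Delta_uf(\mathbf x)\le a(u,\mathbf x)\le\Delta_uf(\mathbf x).$$
An *audit* is one evaluation of $a$. It is *exact* if $\alpha=1$.

If $G$ is $\varepsilon'$-ADR with respect to $f$, then $\Delta_uG(\mathbf x)/(1+\varepsilon')$ is an auditor of accuracy $\frac{1-\varepsilon'}{1+\varepsilon'}$. Each audit then costs two evaluations of $G$.

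A *group size constraint* partitions the labels into groups, with an integer budget $1\le B_j\le n$ for group $j$. A vector is *feasible* if it has at most $B_j$ pairs with labels in group $j$, for every $j$. TS is the case of one group, and IS is the case of singleton groups. A pair $u$ is *addable* to $\mathbf x$ if its element is unused and $\mathbf x\oplus u$ is feasible.

Let $\mathrm{OPT}$ be the maximum of $f$ over feasible vectors. Ratios are in expectation and refer to $f$. As in [18], a ratio for $f$ gives a ratio for $F$ at the cost of a factor $\frac{1-\varepsilon}{1+\varepsilon}$. Single pairs are feasible, so $f\le n\cdot\mathrm{OPT}$ everywhere. We assume $\mathrm{OPT}>0$.

## 4 Calibrating an $\varepsilon$-AS Function

Fix $\delta\in(0,1/10]$ and $p\in(0,1]$, assume $\varepsilon\le\delta^3$, and put
$$\gamma=\varepsilon/\delta,\qquad \kappa=\varepsilon/(\delta^2p).$$
The input is a vector $\mathbf y$ and weights $v_u\ge0$ with $\sum_iv_{(e,i)}\le1$ for each $e$. Let $R=\sum_uv_u\Delta_uf(\mathbf y)$. We want estimates of the marginal gains that are rarely too low, and whose $v$-weighted sum is not much above $R$.

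We first smooth $F$. Let $s=\gamma\|v\|_1$, and let $\ell$ be geometric on $\{0,1,\dots\}$ with mean $s$. Let $\mathbf r=u_1\oplus\dots\oplus u_\ell$, where the $u_j$ are independent samples from $v/\|v\|_1$. If $v=0$, let $\mathbf r=\mathbf 0$. Define
$$\hat F(\mathbf z)=\mathbb E\,F(\mathbf z\oplus\mathbf r).$$

The algorithm uses the empirical average $\tilde F$ over $H$ independent copies of $\mathbf r$. Let $\xi=\max_{\mathbf z}|\tilde F(\mathbf z)-\hat F(\mathbf z)|$. Since $0\le F\le2n\cdot\mathrm{OPT}$, the maximal inequality for bounded variables gives
$$\mathbb E\xi\le 2n\cdot\mathrm{OPT}\sqrt{\ln(2(k+1)^n)/(2H)}.$$
We choose $H$ polynomial in $N$, $1/\delta$ and $1/p$ so that
$$\mathbb E\xi\le\delta^2p\cdot\mathrm{OPT}/n.\tag{1}$$

**Algorithm 1: Calibrate$(\mathbf y,v)$**

1. Construct $\tilde F$, set $\mathbf z\leftarrow\mathbf y$, and draw $\tau$ uniformly from $\{0,\dots,n-1\}$.
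2. Perform $\tau$ steps. A step does nothing with probability $1-\delta$. Otherwise:
   - draw $e\in V$ uniformly, and select each pair $(e,i)$ independently with probability $p$;
   - audit each selected pair $u$ and give it the score $(1-\delta)a(u,\mathbf z)-\Delta_u\tilde F(\mathbf z)$;
   - if some score is positive, set $\mathbf z\leftarrow\mathbf z\oplus u$ for a pair $u$ of largest score.
3. Return $\mathbf z$ and the estimates $q_u=(\Delta_u\tilde F(\mathbf z))_+$ for all pairs $u$.

Here $t_+=\max\{t,0\}$. The total underestimation of the output is
$$D=\sum_{e\in V}\max_{i\in[k]}\big((1-\delta)\alpha\,\Delta_{(e,i)}f(\mathbf z)-q_{(e,i)}\big)_+ .$$

**Theorem 4.1.** *Let $\mathcal E=(\delta+\kappa)(f(\mathbf y)+R)+\delta\,\mathrm{OPT}$. The output of Algorithm 1 satisfies $\mathbf z\succeq\mathbf y$ and:*

1. *each $e\notin\mathrm{supp}(\mathbf y)$ lies in $\mathrm{supp}(\mathbf z)$ with probability at most $\delta$;*
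2. $\mathbb Ef(\mathbf z)\le f(\mathbf y)+4\mathcal E$;
3. $\mathbb ED\le2\mathcal E$;
4. $\mathbb E\sum_uv_uq_u\le R+5\mathcal E$.

The proof needs two facts about the smoothing.

**Lemma 4.1.** *For every $\mathbf z\succeq\mathbf y$,*
$$(1-\varepsilon)f(\mathbf z)\le\hat F(\mathbf z)\le(1+\varepsilon)(f(\mathbf z)+\gamma R),\tag{2}$$
$$\sum_uv_u\Delta_u\hat F(\mathbf z)\le(1+\varepsilon)R+2\delta f(\mathbf z).\tag{3}$$

*Proof.* Monotonicity and diminishing returns give
$$f(\mathbf z)\le f(\mathbf z\oplus\mathbf r)\le f(\mathbf z)+\sum_{j\le\ell}\Delta_{u_j}f(\mathbf y).$$
The last sum has mean $\gamma R$, which proves (2).

We have $\ell=0$ with probability $1/(1+s)$. Conditioned on $\ell\ge1$, the vector $\mathbf r$ is distributed as $u_1\oplus\mathbf r'$ for an independent copy $\mathbf r'$. Hence
$$(1+s)\hat F(\mathbf z)=F(\mathbf z)+\gamma\sum_uv_u\hat F(\mathbf z\oplus u).$$
Rearranging and applying (2),
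$$\gamma\sum_uv_u\Delta_u\hat F(\mathbf z)=\hat F(\mathbf z)-F(\mathbf z)\le2\varepsilon f(\mathbf z)+(1+\varepsilon)\gamma R.$$
Divide by $\gamma$. ∎

*Proof of Theorem 4.1.* Each of the fewer than $n$ steps examines a given element with probability $\delta/n$. This proves part 1.

Let $\Psi=(1-\delta)f-\tilde F$. For $\mathbf z\succeq\mathbf y$, inequality (2) gives
$$\begin{aligned}\Psi(\mathbf z)-\Psi(\mathbf y)&\le-(\delta-\varepsilon)(f(\mathbf z)-f(\mathbf y))+2\varepsilon f(\mathbf y)+(1+\varepsilon)\gamma R+2\xi\\&\le-\tfrac\delta2(f(\mathbf z)-f(\mathbf y))+2\gamma(f(\mathbf y)+R)+2\xi.\end{aligned}\tag{4}$$
The score of $u$ is at most $\Delta_u\Psi(\mathbf z)$, so $\Psi$ never decreases during the algorithm. Thus
$$f(\mathbf z)-f(\mathbf y)\le(4\gamma/\delta)(f(\mathbf y)+R)+4\xi/\delta.$$
Part 2 follows from $\gamma\le\delta^2$ and (1).

For part 3, define
$$D'(\mathbf z)=\sum_e\max_i\big((1-\delta)\alpha\,\Delta_{(e,i)}f(\mathbf z)-\Delta_{(e,i)}\tilde F(\mathbf z)\big)_+ .$$
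At the output, $D\le D'(\mathbf z)$. Imagine that the algorithm runs for $n$ steps, with states $\mathbf z_0,\dots,\mathbf z_n$.

For each $e$, the step from $\mathbf z_t$ examines $e$ and selects the label attaining the maximum in $D'(\mathbf z_t)$ with probability $\delta p/n$. In that event $\Psi$ increases by at least that maximum. These events are disjoint for different $e$, so the expected increase is at least $(\delta p/n)D'(\mathbf z_t)$. Summing over $t$ and using (4),
$$\delta p\,\mathbb ED'(\mathbf z_\tau)\le2\gamma(f(\mathbf y)+R)+2\,\mathbb E\xi.$$
Since $\gamma/(\delta p)=\kappa$, inequality (1) gives $\mathbb ED'(\mathbf z_\tau)\le2\mathcal E$.

For part 4, note that $\sum_iv_{(e,i)}\le1$ implies $\sum_uv_u(-\Delta_u\tilde F(\mathbf z))_+\le D'(\mathbf z)$. By (3),
$$\sum_uv_uq_u\le(1+\varepsilon)R+2\delta f(\mathbf z)+2n\xi+D'(\mathbf z).$$
The expectation of the right side is at most
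$$R+\big[\varepsilon R+2\delta f(\mathbf y)+2\delta^2\mathrm{OPT}\big]+8\delta\mathcal E+2\mathcal E.$$
The bracket is at most $2\mathcal E$, so the total is at most $R+5\mathcal E$. ∎

## 5 Approximately $k$-Submodular Function Maximization with Audits

For an auditor of accuracy $\alpha$, define
$$\rho=\begin{cases}1-e^{-\alpha}&\text{if }k=1,\\ \alpha/(\alpha+1)&\text{under TS with }k\ge2,\\ \alpha/(\alpha+2)&\text{under IS or any other group size constraint.}\end{cases}$$

**Theorem 5.1.** *For every $\eta\in(0,1)$ there is a constant $C$ with the following property. If $\varepsilon\le1/C$ and $m\ge C\ln N$, then a randomized algorithm using at most $m$ audits returns a feasible $\mathbf x$ with*
$$\mathbb Ef(\mathbf x)\ge\frac{\rho-\eta}{1+C\varepsilon N\ln N/m}\cdot\mathrm{OPT}.$$
*For fixed $\eta$, its number of queries to $F$ and its expected running time are polynomial in $N$.*

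**Corollary 5.1.** *For every fixed $\eta>0$ and every $\varepsilon\in(0,1)$, the ratio $\rho-\eta$ is achievable in expected polynomial time with $O((1+\varepsilon N)\log N)$ audits.*

Calibrating before each of $B$ greedy steps would be too expensive. We instead add pairs in a constant number of phases, each using $O(\log N)$ calibrations.

Let $W=\max_uF(u)/(1-\varepsilon)$. We use only that
$$\alpha\max_uf(u)\le W\le2\,\mathrm{OPT}.\tag{5}$$
An *atom* $(u,w)$ is a pair $u$ together with a cap $w\in\{W2^{-j}:0\le j\le\lceil\log_2n\rceil\}$. Let $M$ be the number of atoms, and put
$$S=\lceil\delta^{-1}\ln(1/\delta)\rceil,\qquad T=\lceil\delta^{-2}(1+\ln M)\rceil.$$

For feasible $\mathbf x$, let $b_j$ be the unused budget of group $j$. Let $P(\mathbf x)$ be the polytope of nonnegative vectors $\lambda$ on atoms with total mass at most $1$ on each element and at most $b_j$ on each group $j$. Given vectors $g^1,\dots,g^{t-1}$ on atoms, define
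$$\varphi_t(\lambda)=\delta\sum_{s<t}\langle\lambda,g^s\rangle-\sum_{(u,w)}w\,\lambda_{u,w}\big(\ln(M\lambda_{u,w})-1\big).$$
This function is strongly concave on $P(\mathbf x)$, with modulus at least $W/(2n)$. Its maximizer $\bar\lambda^t$ can therefore be approximated in polynomial time.

**Algorithm 2: $k$-Greedy-Audit**

Start from $\mathbf x=\mathbf 0$ and perform the following *phase* $S$ times.

1. For $t=1,\dots,T$:
   - Find $\lambda^t\in P(\mathbf x)$ with $\|\lambda^t-\bar\lambda^t\|_1\le\delta$, and put $v^t_u=\sum_w\lambda^t_{u,w}$.
   - Set $\mathbf y^t\leftarrow\mathbf x$. During the time interval $[0,\delta]$, let each pair $u$ arrive by an independent Poisson process of rate $v^t_u$. Add an arriving pair to $\mathbf y^t$ if it is addable.
   - Let $A^t$ be the set of pairs addable to $\mathbf y^t$. Obtain $(\mathbf z^t,q^t)$ from Calibrate$(\mathbf y^t,v)$, where $v$ equals $v^t$ on $A^t$ and is zero elsewhere.
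   - Set $g^t_{u,w}=\min\{q^t_u,w\}$ for $u\in A^t$, and $g^t_{u,w}=0$ otherwise.
2. Set $\mathbf x\leftarrow\mathbf y^t$ for a uniformly random $t\in[T]$.

The vectors $\mathbf z^t$ serve only for estimation and need not be feasible.

Call $\mathbf o$ a *completion* of $\mathbf x$ if their supports are disjoint and $\mathbf x\oplus\mathbf o$ is feasible. The key lemma says that a phase gains about a $\delta\alpha$ fraction of the value of any completion (see Appendix A).

**Lemma 5.1.** *Suppose a phase takes $\mathbf x$ to $\mathbf y$, and let $\Gamma=\mathbb Ef(\mathbf y)-f(\mathbf x)$. For every completion $\mathbf o$ of $\mathbf x$,*
$$\delta\alpha f(\mathbf o\mid\mathbf x)\le\Gamma+\mathrm{err}(\mathbf x),$$
*where $\mathrm{err}(\mathbf x)=48\big[(\delta+\kappa)(\delta f(\mathbf x)+\Gamma)+\delta^2\mathrm{OPT}\big]$.*

Let $\mathbf x_t$ be the solution after $t$ phases. Put $h_t=\mathbb Ef(\mathbf x_t)$, $\mathrm{err}_t=\mathbb E\,\mathrm{err}(\mathbf x_t)$ and $\mathrm{Err}=\sum_{t<S}\mathrm{err}_t$. The gains telescope and $h_t\le h_S\le\mathrm{OPT}$, so
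$$\mathrm{Err}=O(\ln(1/\delta))\cdot(\delta\,\mathrm{OPT}+\kappa h_S).\tag{6}$$
Suppose $\mathbf o_t$ is a completion of $\mathbf x_t$, chosen before the next phase, and let $Z_t=\mathbb Ef(\mathbf o_t\mid\mathbf x_t)$. Lemma 5.1 gives
$$\delta\alpha Z_t\le h_{t+1}-h_t+\mathrm{err}_t.\tag{7}$$
In each case we will choose the completions so that, for some $c\in[1,3]$ and all $t<S$,
$$\alpha Z_t\ge c\,(\rho\,\mathrm{OPT}-h_t)-2\,\mathrm{Err}.\tag{8}$$

### 5.1 The Case $k=1$

Let $b$ be the unused part of the budget $B$ at $\mathbf x$. By submodularity, some $b$ or fewer elements of an optimal solution form a completion $\mathbf o$ with
$$f(\mathbf o\mid\mathbf x)\ge(b/B)(\mathrm{OPT}-f(\mathbf x)).$$
We use this completion. Put $\omega=e^{\alpha/B}$ and $\Pi(\mathbf x)=\omega^{-b}(\mathrm{OPT}-f(\mathbf x))$.

If $b=0$, a phase changes nothing. Otherwise, suppose it adds $J$ pairs. A positive gain requires $J\ge1$, so
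$$\Pi(\mathbf y)\le\omega^{-b}\big[\omega^J(\mathrm{OPT}-f(\mathbf x))-\omega(f(\mathbf y)-f(\mathbf x))\big].$$
The variable $J$ is dominated by a Poisson variable of mean $\delta b$. Also $b(\omega-1)\le2$ and $\omega-1\le\omega\alpha/B$. Hence
$$\mathbb E\,\omega^J\le\exp(\delta b(\omega-1))\le1+\omega\delta\alpha b/B+4\delta^2.$$
By Lemma 5.1,
$$\mathbb E\,\Pi(\mathbf y)-\Pi(\mathbf x)\le\omega^{1-b}\big[\delta\alpha f(\mathbf o\mid\mathbf x)-\Gamma\big]+4\delta^2\mathrm{OPT}\le2\,\mathrm{err}(\mathbf x).$$
Thus $\mathbb E\,\Pi(\mathbf x_t)\le e^{-\alpha}\mathrm{OPT}+2\,\mathrm{Err}$. Finally, $1-\omega^{-b}\le\alpha b/B$ implies
$$\alpha f(\mathbf o\mid\mathbf x)\ge\mathrm{OPT}-f(\mathbf x)-\Pi(\mathbf x).$$
Taking expectations proves (8) with $c=1$.

### 5.2 The Case $k>1$: TS, IS and Group Size Constraints

Let $d=1$ under TS and $d=2$ otherwise. We use the following exchange lemma (see Appendix A).

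**Lemma 5.2.** *Suppose a phase takes $\mathbf x$ to $\mathbf y$, and let $\mathbf o$ be a completion of $\mathbf x$. Using additional randomness, one can choose a completion $\mathbf o'\preceq\mathbf o$ of $\mathbf y$ with*
$$\mathbb Ef(\mathbf y\oplus\mathbf o')\ge f(\mathbf x\oplus\mathbf o)-d\delta f(\mathbf o\mid\mathbf x).$$

Let $\mathbf o_0$ be optimal, and obtain $\mathbf o_{t+1}$ from $\mathbf o_t$ by Lemma 5.2. Then $h_t+Z_t\ge\mathrm{OPT}-d\delta\sum_{s<t}Z_s$. Multiplying by $\alpha$ and applying (7),
$$\alpha Z_t\ge\alpha\,\mathrm{OPT}-(\alpha+d)h_t-d\,\mathrm{Err}.$$
This proves (8) with $c=\alpha+d$.

### 5.3 Proofs of Theorem 5.1 and Corollary 5.1

*Proof of Theorem 5.1.* Let $U_t=\rho\,\mathrm{OPT}-h_t$. By (7) and (8),
$$U_{t+1}\le(1-c\delta)U_t+2\delta\,\mathrm{Err}+\mathrm{err}_t.$$
Hence $U_S\le\delta\,\mathrm{OPT}+3\,\mathrm{Err}$. By (6), there is an absolute constant $C_0$ such that
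$$\big(1+C_0\kappa\ln(1/\delta)\big)h_S\ge\big(\rho-C_0\delta\ln(1/\delta)\big)\mathrm{OPT}.\tag{9}$$

Choose $\delta$ with $C_0\delta\ln(1/\delta)\le\eta/4$, and let $p=\min\{1,m/(4STN)\}$. Taking $C\ge\delta^{-3}$ ensures $\varepsilon\le\delta^3$. Then
$$\kappa\le\delta+4ST\varepsilon N/(\delta^2m).$$
Put $X=\varepsilon N\ln N/m$. Inequality (9) gives $(1+C_1X)h_S\ge(\rho-\eta/2)\mathrm{OPT}$, where $C_1$ depends only on $\eta$.

The number of audits is dominated by a binomial variable with $STN$ trials and success probability $p$. Its mean is at most $m/4$, so it exceeds $m$ with probability at most $(e/4)^m$. In that event we stop and return $\mathbf 0$. Since $X\le N$ and $m\ge C\ln N$, this probability is at most $\eta/(2(1+C_1X))$ for large $C$. Taking $C\ge C_1$ gives the stated ratio.

Finally, $1/p\le4STN$, so $H$ and the number of queries to $F$ are polynomial. ∎

*Proof of Corollary 5.1.* Let $C$ be the constant of Theorem 5.1 for $\eta/2$. If $\varepsilon\le1/C$, apply that theorem with $m=\lceil C(1+2\varepsilon N/\eta)\ln N\rceil$.

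Otherwise $N=O(\varepsilon N)$, and we can afford to audit every pair. Replace Calibrate by $\mathbf z=\mathbf y$ and $q_u=a(u,\mathbf y)$, and take $W=\max_ua(u,\mathbf 0)$. Then (5) and the four conclusions of Theorem 4.1 hold with $\kappa=0$. These are the only properties of $W$ and Calibrate used to derive (9). The ratio follows, with $(ST+1)N$ audits. ∎

## 6 Lower Bounds on the Access to $f$

In this section $B\le n$. The constraint is either TS with budget $B$, or IS with all budgets equal to $B/k$.

**Theorem 6.1.** *Let $B/N\le\beta\le1/2$ and $K=\min\{\varepsilon\beta B,\ \varepsilon^2\beta^2N\}$. Consider a randomized algorithm that makes at most $Q$ queries to $F$, where $K\ge8\ln(3(Q+1)/\beta)$. Its worst-case ratio is at most $112\beta$ if its only other access to $f$ is one of the following:*

- *(a) at most $\varepsilon\beta N/8$ exact audits;*
- *(b) at most $\dfrac{\beta^3\varepsilon'^2KN}{288\,B\ln^2(2N/\beta)}$ evaluations of an $\varepsilon'$-ADR approximation of $f$, where $0<\varepsilon'<1$ and $K\ge16/\beta$;*
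- *(c) at most $\dfrac{\beta K}{16\ln(n+1)}$ evaluations of $f$, where $K\ge16/\beta$.*

Taking $\beta$ to be a small constant gives the following.

**Corollary 6.1.** *Suppose $B=o(N)$ and $\min\{\varepsilon B,\varepsilon^2N\}=\omega(\log N)$. With polynomially many queries to $F$, every constant ratio requires $\Omega(\varepsilon N)$ exact audits. If $B\le\varepsilon N$ and the second oracle is instead an $\varepsilon'$-ADR function, then $\Omega(\varepsilon'^2\varepsilon N/\log^2N)$ evaluations of it are required.*

Part (a) also answers Q2. Suppose
$$\varepsilon B/8\le m\le\varepsilon N/16\qquad\text{and}\qquad m=\omega\big((N/B)\log N+\sqrt{N\log N}\big).$$
Taking $\beta=8m/(\varepsilon N)$ shows that $m$ exact audits and polynomially many queries to $F$ give ratio $O(m/(\varepsilon N))$. For small $\varepsilon$, Theorem 5.1 matches this within a factor $O(\log N)$.

We now describe the hard instance. Let $\pi=B/N$, and let $O$ contain each pair independently with probability $\pi$. Define
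$$f(\mathbf x)=\beta B\cdot\mathbf 1[\mathbf x\ne\mathbf 0]+\beta|\mathbf x|+|\mathbf x\cap O|,$$
$$F_0(\mathbf x)=\beta B\cdot\mathbf 1[\mathbf x\ne\mathbf 0]+(\beta+\pi)|\mathbf x|.$$
The function $f$ is monotone $k$-submodular. Call $\mathbf x$ *balanced* if
$$\big||\mathbf x\cap O|-\pi|\mathbf x|\big|\le\varepsilon\beta(B+|\mathbf x|).$$
Let $F=F_0$ on balanced vectors and $F=f$ elsewhere. Then $F$ is $\varepsilon$-AS with respect to $f$.

For case (b), let $G(\mathbf x)=f(\mathbf x)+\sum_{u\in\mathbf x}\zeta_u$. Here the $\zeta_u$ are independent centered Gaussians of variance
$$\sigma^2=\frac{\varepsilon'^2\beta^2}{2\ln(2N/\beta)}.$$
With probability at least $1-\beta$, independently of $O$, all $|\zeta_u|\le\varepsilon'\beta$. In that event $G$ is $\varepsilon'$-ADR with respect to $f$.

The *null run* is the run of the algorithm with $F$ replaced by $F_0$. We enforce the query limits and feasibility of the output on all inputs. The following lemma is proved in Appendix B.

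**Lemma 6.1.** *In each case of Theorem 6.1, with probability at least $1-\beta$, the output of the null run and all its queries to $F_0$ are balanced.*

*Proof of Theorem 6.1.* In the event of Lemma 6.1, the real run equals the null run. Its output is then balanced and has value at most $5\beta B$. Every feasible vector has value at most $2B$, so the expected value of the output is at most $7\beta B$.

To bound the optimum, mark each pair of $O$ with probability $1/4$. Keep a marked pair if no other marked pair shares its element and fewer than $B_j$ other marked pairs lie in its group $j$. By Markov's inequality, each condition fails with probability at most $1/4$. The kept pairs are feasible, so $\mathbb E\,\mathrm{OPT}\ge B/8$.

The instance is valid with probability at least $1/2$, independently of $O$. The worst-case ratio is therefore at most $7\beta B/(B/16)=112\beta$. ∎

## 7 Conclusion and Discussion

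The greedy guarantees for approximately $k$-submodular functions do not require full knowledge of $f$. In the regime of Corollary 6.1, the number of marginal gains that must be checked is $\varepsilon nk$, up to one logarithmic factor. The logarithm matters for constant $\varepsilon$, where our bound does not improve on nearly linear algorithms that use $f$ alone. We have not optimized the dependence on $\eta$.

Our bounds are not tight when the algorithm may evaluate $f$ itself at arbitrary vectors. The upper bound still applies, but Theorem 6.1(c) gives only $\Omega(\min\{\varepsilon B,\varepsilon^2N\}/\log n)$ evaluations. One exact value can test many pairs at once, and the optimal number of such evaluations remains open.

## Appendix A: Proofs in Section 5

For a completion $\mathbf o=\{u_1,u_2,\dots\}$ of $\mathbf x$, put
$$\mu_j=\Delta_{u_j}f(\mathbf x\oplus u_1\oplus\dots\oplus u_{j-1}).$$
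Then $\sum_j\mu_j=f(\mathbf o\mid\mathbf x)\le\mathrm{OPT}$. Write $\mathbf o_J=\{u_j:j\in J\}$. By diminishing returns,
$$f(\mathbf o_J\mid\mathbf x)\ge\sum_{j\in J}\mu_j\qquad\text{for every }J.\tag{10}$$

We first record a weighted form of the standard regret bound.

**Lemma A.1.** *Suppose $0\le g^t_{u,w}\le w$ for all $t$ and all atoms. For every $0/1$ vector $\lambda^*\in P(\mathbf x)$,*
$$\delta\sum_{t\le T}\langle\lambda^*,g^t\rangle\le(e^\delta-1)\sum_{t\le T}\langle\bar\lambda^t,g^t\rangle+W+\ln M\sum_{(u,w)}w\lambda^*_{u,w}.$$

*Proof.* Discard the atoms of groups with $b_j=0$. On the remaining atoms $\bar\lambda^t$ is positive, because the entropy term has infinite slope at zero.

Let $\Phi_t=\varphi_t(\bar\lambda^t)$. Maximizing coordinate by coordinate gives $\Phi_1\le\sum_{(u,w)}w/M\le W$. First-order optimality gives, for $\lambda\in P(\mathbf x)$,
$$\varphi_t(\lambda)\le\Phi_t-\sum_{(u,w)}w\Big(\lambda_{u,w}\ln\frac{\lambda_{u,w}}{\bar\lambda^t_{u,w}}-\lambda_{u,w}+\bar\lambda^t_{u,w}\Big).$$
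Add $\delta\langle\lambda,g^t\rangle$ and maximize the right side over all $\lambda\ge0$. By convexity of the exponential,
$$\Phi_{t+1}-\Phi_t\le\sum_{(u,w)}w\bar\lambda^t_{u,w}\big(e^{\delta g^t_{u,w}/w}-1\big)\le(e^\delta-1)\langle\bar\lambda^t,g^t\rangle.$$
Sum over $t$ and use $\Phi_{T+1}\ge\varphi_{T+1}(\lambda^*)$. ∎

*Proof of Lemma 5.1.* Write $\mathrm{Avg}$ for the expectation averaged over $t\in[T]$, and let $Z=f(\mathbf o\mid\mathbf x)$. We bound the gains of $\bar\lambda^t$ from above and those of a fixed comparator from below.

*The gains of $\bar\lambda^t$.* Let $R^t=\sum_{u\in A^t}v^t_u\Delta_uf(\mathbf y^t)$. During the Poisson process, the expected rate of increase of $f$ is the same sum evaluated at the current vector. This sum never increases, since marginal gains decrease and the set of addable pairs shrinks. Hence $\mathrm{Avg}\,R^t\le\Gamma/\delta$.

The quantity $\mathcal E$ of Theorem 4.1 therefore has average at most
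$$\mathcal E^*=(\delta+\kappa)(f(\mathbf x)+2\Gamma/\delta)+\delta\,\mathrm{OPT}.$$
Both $\Gamma$ and $\delta\,\mathrm{OPT}$ are at most $\mathcal E^*$. We have
$$\langle\bar\lambda^t,g^t\rangle\le\sum_{u\in A^t}v^t_uq^t_u+\delta W.$$
Theorem 4.1(4) and (5) now give
$$\mathrm{Avg}\,\langle\bar\lambda^t,g^t\rangle\le\Gamma/\delta+7\mathcal E^*.\tag{11}$$

*The comparator.* Let $w_j$ be the smallest cap that is at least $\alpha\mu_j$. It exists by (5), and $w_j\le2\mu_j+W/n$. Thus $\sum_jw_j\le4\,\mathrm{OPT}$. Let $\lambda^*\in P(\mathbf x)$ be the indicator of the atoms $(u_j,w_j)$.

Fix $t$. Let $J$ be the set of indices $j$ such that $u_j\in A^t$ and the element of $u_j$ is outside $\mathrm{supp}(\mathbf z^t)$. An index can fail to be in $J$ for three reasons:

- Its element receives an arrival. This has probability at most $\delta$.
- Its group, with unused budget $b\ge1$, receives at least $b$ arrivals. The mean number is at most $\delta b$, so this has probability at most $\delta$.
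- Calibration adds its element. This has probability at most $\delta$ by Theorem 4.1(1).

Hence $\mathbb E\sum_{j\in J}\mu_j\ge(1-3\delta)Z$.

Let $J'=\{j\in J:\Delta_{u_j}f(\mathbf z^t)<\mu_j\}$. The supports of $\mathbf o_{J'}$ and $\mathbf z^t$ are disjoint, so $\mathbf x\oplus\mathbf o_{J'}\preceq\mathbf z^t\oplus\mathbf o_{J'}$. By (10),
$$\sum_{j\in J'}\Delta_{u_j}f(\mathbf z^t)\ge f(\mathbf o_{J'}\mid\mathbf z^t)\ge\sum_{j\in J'}\mu_j-\big(f(\mathbf z^t)-f(\mathbf x)\big).$$
Adding $\mu_j$ to both sides for each $j\in J\setminus J'$,
$$\sum_{j\in J}\min\{\Delta_{u_j}f(\mathbf z^t),\mu_j\}\ge\sum_{j\in J}\mu_j-\big(f(\mathbf z^t)-f(\mathbf x)\big).$$

Let $D^t$ be the underestimation in round $t$. Since $w_j\ge\alpha\mu_j$ and the $u_j$ have distinct elements,
$$\langle\lambda^*,g^t\rangle\ge(1-\delta)\alpha\sum_{j\in J}\mu_j-\big(f(\mathbf z^t)-f(\mathbf x)\big)-D^t.$$
Parts 2 and 3 of Theorem 4.1 give
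$$\mathrm{Avg}\,\langle\lambda^*,g^t\rangle\ge\alpha Z-4\delta\,\mathrm{OPT}-\Gamma-6\mathcal E^*\ge\alpha Z-11\mathcal E^*.\tag{12}$$

*Combining the bounds.* Divide Lemma A.1 by $\delta T$. By the choice of $T$,
$$\mathrm{Avg}\,\langle\lambda^*,g^t\rangle\le(1+\delta)\,\mathrm{Avg}\,\langle\bar\lambda^t,g^t\rangle+4\delta\,\mathrm{OPT}.$$
Together with (11) and (12), this yields $\alpha Z\le\Gamma/\delta+24\mathcal E^*$. Multiply by $\delta$. ∎

*Proof of Lemma 5.2.* Condition on the round selected by the phase and on its rate vector $v$. It suffices to obtain a completion $\mathbf o'$ of $\mathbf y$ by deleting each pair of $\mathbf o$ with probability at most $d\delta$. Indeed, $f(\mathbf y\oplus\mathbf o')\ge f(\mathbf x\oplus\mathbf o')$, and (10) then applies.

For each group $j$, create $b_j$ slots. Put the pairs of $\mathbf o$ from that group in distinct slots.

*General groups.* Delete every pair whose element receives an arrival. If the phase adds $a_j$ pairs of group $j$, also empty $a_j$ uniformly random slots of that group. Since $\mathbb Ea_j\le\delta b_j$, each rule deletes a given pair with probability at most $\delta$. The remaining pairs form a completion of $\mathbf y$.

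*TS.* Let $b$ be the number of slots. The case $b=0$ is trivial. Let $\nu_s\le1$ be the total arrival rate on the element in slot $s$, with $\nu_s=0$ for an empty slot. Charge those arrivals to slot $s$.

All other arrivals have total rate at most $\sum_s(1-\nu_s)$. Charge them independently to random slots so that every slot has total rate at most $1$. Then add fictitious arrivals to make each rate exactly $1$. The numbers $n_s$ of charges are now independent Poisson variables of mean $\delta$.

Empty every charged slot. Then empty further uniformly random slots until $\min\{b,\sum_sn_s\}$ slots have been emptied. The remaining pairs form a completion of $\mathbf y$. By symmetry, each slot is emptied with probability at most $\mathbb E\sum_sn_s/b=\delta$. ∎

## Appendix B: Proofs in Section 6

*Proof of Lemma 6.1.* Fix the algorithm's coins, and count its output as a $(Q+1)$-st query. Let $m$ be the permitted number of queries to the second oracle.

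For a fixed $\mathbf x$, put $s=\varepsilon\beta(B+|\mathbf x|)/2$. Then $s\ge\varepsilon\beta B/2$ and $s^2\ge\varepsilon^2\beta^2N\cdot\pi|\mathbf x|$. For every fixed $\mathbf x'\preceq\mathbf x$, Bernstein's inequality [2] gives
$$\Pr\Big[\big||\mathbf x'\cap O|-\pi|\mathbf x'|\big|>s\Big]\le2\exp\Big(-\frac{s^2}{2\pi|\mathbf x|+2s/3}\Big)\le2e^{-K/4}.\tag{13}$$

**Case (a).** An audit of $u$ reveals at most whether $u\in O$. Let $A$ be the set of pairs audited in the null run.

The variable $|A\cap O|$ is dominated by a binomial variable of mean $\pi m\le\varepsilon\beta B/8$. By Bernstein's inequality, it exceeds $\varepsilon\beta B/2$ with probability at most $e^{-K/4}$. Outside that event, the pairs of $A$ contribute at most $\varepsilon\beta B/2\le s$ in absolute value to $|\mathbf x\cap O|-\pi|\mathbf x|$, for every $\mathbf x$.

Given the null run, the pairs outside $A$ still belong to $O$ independently with probability $\pi$. Apply (13) to $\mathbf x\setminus A$ for each query $\mathbf x$. The total failure probability is at most $3(Q+1)e^{-K/4}\le\beta$.

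**Reduction for cases (b) and (c).** Let $Y$ be the sequence of answers of the second oracle in the null run. It determines all queries. If $Y$ were independent of $O$, then by (13) the failure probability would be at most $2(Q+1)e^{-K/4}\le e^{-K/8}$. The data processing inequality for relative entropy therefore gives
$$\Pr[\text{failure}]\le\frac{I(O;Y)+\ln2}{K/8}.$$
Since $K\ge16/\beta$, it suffices to prove $I(O;Y)\le\beta K/16$.

**Case (c).** Given the past, each answer has at most $n+1$ possible values. Hence $I(O;Y)\le m\ln(n+1)\le\beta K/16$.

**Case (b).** Here $m\le N$. Up to known terms, each answer is a linear measurement of $\mathbf 1_O+\zeta$. Apply Gram–Schmidt, and replace redundant or unused queries by new directions. We may then assume that the measurements use adaptively chosen orthonormal vectors $c_1,\dots,c_m$. Given $O$ and the past, the $t$-th answer is Gaussian with mean $\langle c_t,\mathbf 1_O\rangle$ and variance $\sigma^2$.

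Fix a pair $u$ and the membership $O_{-u}$ of all other pairs. Let $P_0$ and $P_1$ be the laws of $Y$ when $u\notin O$ and when $u\in O$. The chain rule gives
$$\mathrm{KL}(P_0\|P_1)=\frac1{2\sigma^2}\,\mathbb E_{P_0}\sum_tc_{t,u}^2.$$

Put $L=dP_1/dP_0$ and $\bar L=1-\pi+\pi L$. The conditional information between the membership $O_u$ and $Y$ is
$$\mathbb E_{P_0}\big[\pi L\ln L-\bar L\ln\bar L\big].$$
We bound the integrand in two ranges:

- If $L\le4$, use $\bar L\ln\bar L\ge\bar L-1$. The integrand is at most $\pi(L-1)^2\le9\pi(\sqrt L-1)^2$.
- If $L>4$, use $\bar L\ge\max\{1,\pi L\}$. The integrand is at most $\pi L\ln(1/\pi)\le4\pi\ln(1/\pi)(\sqrt L-1)^2$.

The squared Hellinger distance $\mathbb E_{P_0}(\sqrt L-1)^2$ is at most $\mathrm{KL}(P_0\|P_1)$. Since the memberships are independent,
$$I(O;Y)\le\sum_uI(O_u;Y\mid O_{-u})\le\frac{9\pi\ln(e/\pi)}{2\sigma^2}\sum_u\mathbb E\Big[\sum_tc_{t,u}^2\ \Big|\ u\notin O\Big].$$
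The last sum is at most $m/(1-\pi)\le2m$. Also $\ln(e/\pi)\le\ln(2N/\beta)$. Substituting the value of $\sigma^2$ and the bound on $m$,
$$I(O;Y)\le\frac{18\,\pi m\ln^2(2N/\beta)}{\varepsilon'^2\beta^2}\le\frac{\beta K}{16}.\qquad∎$$
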